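# Permanent and Transient TD Learning: A Sharp Stability Threshold and an Update that Converges for All Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual reinforcement learning (CRL) agents can balance retention against adaptation by splitting the value function into a slow permanent part and a fast transient part. Anand & Precup (2026) give the two parts different linear features and state that the expected updates always converge to a unique fixed point. We show that this can fail with two states, and we find the sharp condition under which it is guaranteed: a cosine $\kappa$ between the two feature spaces must exceed the discount factor $\gamma$. We then remove the condition by adding a multiple of the TD error to the permanent update, and we determine exactly which multiples work for all features. In both cases the sampled algorithm converges almost surely, with mean squared error $O(1/k)$ after $k$ tasks. Exactly one multiple, $1/(1-\gamma^2)$, always achieves the approximation factor of ordinary TD learning. With this multiple, the permanent weights also converge for tasks of any fixed length, and the predictions are stable on arbitrary data streams.

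## 1 Introduction

A continual learner must keep what is useful across situations while adjusting to the present one. Complementary learning systems theory assigns these jobs to two learners working at different speeds [11]. Anand and Precup [1] brought this idea to TD learning by writing the value estimate as the sum of a permanent and a transient component. They later proposed giving each component its own representation [2]. The main theorem of that work [2, Theorem 5.5] asserts that, for any two full-rank feature matrices, the expected updates converge to a unique, explicit fixed point.

Separate features create a difficulty that shared features do not. The transient learner bootstraps from permanent values that it may be unable to correct, and the permanent learner then copies the result. An error can grow on each pass around this loop, even when all data are on-policy. In this paper, we determine when this happens and how to prevent it.

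We make the following contributions:

- We show that the theorem of [2] is false as stated. We prove its conclusion when $\kappa>\gamma$, and give a counterexample at every $\kappa\le\gamma$.
- We add $c$ times the TD error to the permanent update. Convergence to a unique fixed point then holds for *all* features and task distributions if and only if $c>(1-\sqrt{1-\gamma^2})/(2(1-\gamma^2))$.
- We go beyond expected updates. We prove almost sure convergence and an $O(1/k)$ rate with Markovian samples, task switches and resets, and we give sharp bounds on the quality of the limit.
- For $c=1/(1-\gamma^2)$, we remove the need for the transient learner to converge within a task.

## 2 Background

**Permanent and transient learning.** Value functions with two memories appear in Dyna-2 [16]. The convergence and jumpstart results of [1] are tabular, and [2] is, to our knowledge, the only earlier analysis of these updates with separate linear features. Other recent fast and slow architectures for CRL include [5, 17].

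**Linear TD learning.** On-policy TD(0) converges [19], and the error of its limit is within a factor $1/\sqrt{1-\gamma^2}$ of the best that the features allow [20]. The limit is an oblique projection of the true value function [15]. Instance-dependent approximation factors are studied in [12]. Schapire and Warmuth [14] bound the loss of a single TD learner on arbitrary sequences. We use both the projection viewpoint and their potential-function method.

**Two-timescale approaches.** Borkar's theorem [4] and the rate analyses of linear two-timescale schemes [6, 7, 10] *assume* that the slow dynamics are stable. Recent tracking bounds for coupled updates likewise assume contraction [8]. These results cannot decide whether permanent and transient learning is stable. This is the step missing from [2], whose proof solves for the slow equilibrium without establishing its uniqueness or stability.

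## 3 Permanent and Transient Updates

We evaluate a fixed policy on a finite state space, with $0<\gamma<1$. Task $\tau$ has transition matrix $P_\tau$, mean rewards $r_\tau$ and stationary distribution $d_\tau$. Put
$$D_\tau=\operatorname{diag}(d_\tau),\qquad L_\tau=I-\gamma P_\tau,\qquad v_\tau=L_\tau^{-1}r_\tau,\qquad \sigma=\sqrt{1-\gamma^2}.$$
The permanent and transient feature matrices $\Phi$ and $Z$ have rows $\phi(s)^\top$ and $z(s)^\top$. We abbreviate $\phi_t=\phi(S_t)$ and $z_t=z(S_t)$. For a weight $c\ge0$, consider
$$
\begin{aligned}
\delta_t&=R_{t+1}+\gamma(\phi_{t+1}^\top\theta_t+z_{t+1}^\top w_t)-(\phi_t^\top\theta_t+z_t^\top w_t),\\
w_{t+1}&=w_t+\alpha\,\delta_t z_t,\\
\theta_{t+1}&=\theta_t+\bar\alpha\,(z_t^\top w_t+c\,\delta_t)\,\phi_t .
\end{aligned}\tag{1}
$$
The case $c=0$ is the update analyzed in [2]. The new term needs no additional memory, since $\delta_t$ is already computed.

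**Expected updates.** Let $A_\tau=Z^\top D_\tau L_\tau Z$, and define
$$
w_\tau^*(\theta)=A_\tau^{-1}Z^\top D_\tau L_\tau(v_\tau-\Phi\theta),\qquad
T_\tau=ZA_\tau^{-1}Z^\top D_\tau L_\tau,\qquad
G_{c,\tau}=T_\tau+cL_\tau(I-T_\tau).
$$
Here $T_\tau$ is the oblique TD projection, written $\Pi_{Z,\tau}$ in [2]. Under $d_\tau$, the mean update directions in (1) are
$$
\begin{aligned}
\bar X^w_\tau(\theta,w)&=-A_\tau(w-w^*_\tau(\theta)),\\
\bar X^\theta_\tau(\theta,w)&=\Phi^\top D_\tau G_{c,\tau}(v_\tau-\Phi\theta)+C_\tau(w-w^*_\tau(\theta)),
\end{aligned}\tag{2}
$$
where $C_\tau=\Phi^\top D_\tau(I-cL_\tau)Z$. The *expected updates* keep one transient vector per task:
$$w_\tau\leftarrow w_\tau+\alpha_t\bar X^w_\tau(\theta,w_\tau),\qquad \theta\leftarrow\theta+\bar\alpha_t\,\mathbb E_\tau[\bar X^\theta_\tau(\theta,w_\tau)].$$
Their fixed points are given by $w_\tau=w_\tau^*(\theta)$ and $M_c\theta=m_c$, where
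$$M_c=\mathbb E_\tau[\Phi^\top D_\tau G_{c,\tau}\Phi],\qquad m_c=\mathbb E_\tau[\Phi^\top D_\tau G_{c,\tau}v_\tau].$$
The fixed point in [2] is $M_0^{-1}m_0$.

**Alignment.** On functions of the task and the state, we use the inner product $\langle f,g\rangle=\mathbb E_\tau[f_\tau^\top D_\tau g_\tau]$ and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. Operators written without $\tau$ act task by task.

Let $\mathcal U$ be the space of functions $\Phi\theta$, with $\theta$ shared by all tasks. Let $\mathcal Z$ be the space of functions $Zw_\tau$, with $w_\tau$ allowed to depend on the task, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. The *alignment* of the features is
$$\kappa=\min_{\theta\ne0}\frac{\|\Pi\Phi\theta\|}{\|\Phi\theta\|}\in[0,1].$$
It depends only on the features and on how often tasks and states are visited.

We judge permanent weights by the *jumpstart error* $J(\theta)=\|\Phi\theta-v\|$, which is the error on a new task before any adaptation. We write $J^*=\min_\theta J(\theta)$.

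## 4 Illustrations

This section gives two counterexamples to the unrestricted claim for $c=0$. Both use one task with two states and zero rewards. State 1 always moves to state 2, and state 2 moves to either state with probability $1/2$. The chain is irreducible and aperiodic, with stationary distribution $(1/3,2/3)$. Both examples satisfy all the assumptions of [2].

### 4.1 Divergence

Take $\Phi=(1,2/\gamma)^\top$ and $Z=(1,0)^\top$. Nothing is updated in state 2, and in state 1 the TD error is $\theta-w$. The expected updates are
$$w_{t+1}=w_t+\tfrac{\alpha_t}{3}(\theta_t-w_t),\qquad \theta_{t+1}=\theta_t+\tfrac{\bar\alpha_t}{3}w_t .$$

**Results:** Start from $\theta_0=1$ and $w_0=0$, with any step-sizes such that $\alpha_t\le1$ and $\sum\alpha_t=\sum\bar\alpha_t=\infty$. By induction, $w_t\ge0$ and $\theta_t\ge1$. Hence $\liminf w_t\ge1$, and $\theta_t\to\infty$. The unique fixed point is $0$. The mechanism is that of the classical two-state example of Tsitsiklis and Van Roy [18], produced here by the transient features under on-policy sampling.

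### 4.2 Non-uniqueness

Take $\Phi=(0,1)^\top$ and $Z=(1,0)^\top$.

**Results:** The permanent update is identically zero, so every $\theta$ belongs to a fixed point. Singularity is not confined to such special features. If tasks share their transitions, then $M_0$ has rank at most that of $Z$. It is then singular whenever there are fewer transient features than permanent ones.

## 5 Theoretical results

We now give the conditions for convergence and show that they are sharp. The first three assumptions are those of [2].

**Assumption 5.1.** The matrices $\Phi$ and $Z$ have full column rank.

**Assumption 5.2.** There are finitely many tasks, each of positive probability. Each new task is drawn from the same distribution, independently of the past, and task boundaries are observed. Rewards satisfy $|R_t|\le R_{\max}$.

**Assumption 5.3.** Every $P_\tau$ is irreducible and aperiodic.

The *sampled algorithm* keeps a single transient vector and does not know the identity of the task. In the $k$-th task $\tau_k$, it resets $w$ to zero and runs (1) for $H_k$ steps from an arbitrary state, with positive step-sizes $\alpha_k$ and $\bar\alpha_k$. These schedules are deterministic. Let $\theta^{(k)}$ be the permanent weights at the start of the task and $w^{(k)}$ the transient weights at its end. Put $\beta_k=H_k\bar\alpha_k$. For this algorithm, timescale separation means that tasks are long for one learner and short for the other.

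**Assumption 5.4.** $\alpha_k\to0$, $\ \alpha_kH_k\to\infty$, $\ \sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.

We call a matrix positive definite if its symmetric part is. Define
$$c_{\min}=\frac{1-\sigma}{2\sigma^2},\qquad c_\gamma=\frac1{\sigma^2},\qquad \Delta=\kappa\sigma-\gamma\sqrt{1-\kappa^2}.$$
Then $c_\gamma>c_{\min}$, and $\Delta$ has the sign of $\kappa-\gamma$.

**Theorem 5.5 (Main result).** *Let Assumptions 5.1–5.3 hold, and suppose that either*

- *(i) $c=0$ and $\kappa>\gamma$, or*
- *(ii) $c>c_{\min}$, with no condition on $\kappa$.*

*Then $M_c$ is positive definite, and there is a unique fixed point $\theta^*=M_c^{-1}m_c$, $w^*_\tau=w_\tau^*(\theta^*)$. Moreover:*

1. *The expected updates converge to it from every initialization whenever $\alpha_t\to0$, $\bar\alpha_t/\alpha_t\to0$ and $\sum_t\bar\alpha_t=\infty$.*
2. *Under Assumption 5.4, $\theta^{(k)}\to\theta^*$ almost surely and in mean square, and $\mathbb E|w^{(k)}-w^*_{\tau_k}|^2\to0$. If $H_k\ge k$, $\alpha_k=H_k^{-1/2}$ and $\beta_k=b/k$ with $b$ large enough, then*
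$$\mathbb E|\theta^{(k)}-\theta^*|^2=O(1/k).$$
3. *In case (i), $J(\theta^*)\le J^*/\Delta$. For $c=c_\gamma$ and all features, $J(\theta^*)\le J^*/\sqrt{1-\gamma^2}$.*

*Proof.* The argument has three steps, carried out in Appendix A. Lemma A.2 bounds how far the TD projection can tilt away from the orthogonal projection, and deduces that $M_c$ is positive definite. Lemma A.3 turns this geometry into part 3. Positive definiteness then gives part 1 by Lemma A.4, and part 2 by Lemmas A.5 and A.6. ∎

The step-size conditions in part 1 are implied by those of [2]. The order $1/k$ is optimal in the number of tasks. With one state and two tasks with rewards $0$ and $1$, learning $\theta^*$ amounts to estimating a Bernoulli mean from $k$ draws.

**Corollary 5.6.** *If the column space of $Z$ contains that of $\Phi$, then parts 1 and 2 hold for every $c\ge0$, with the same limit*
$$\theta^*=\mathbb E_\tau[\Phi^\top D_\tau\Phi]^{-1}\,\mathbb E_\tau[\Phi^\top D_\tau T_\tau v_\tau].$$

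*Proof.* We have $T_\tau\Phi=\Phi$. Also $Z^\top D_\tau L_\tau(I-T_\tau)=0$, so $\Phi^\top D_\tau L_\tau(I-T_\tau)=0$. Thus $M_c=\mathbb E_\tau[\Phi^\top D_\tau\Phi]$ and $m_c=m_0$. The proofs of parts 1 and 2 use only that $M_c$ is positive definite. ∎

The added term therefore preserves the fixed point of [2] for shared or nested features. For other features it generally changes the fixed point. The next result shows that a change is desirable, since the original can be arbitrarily far from optimal even when it is stable.

**Theorem 5.7 (Sharpness).** *Fix $\gamma\in(0,1)$. Each of the following occurs on an instance with one task, four states, and one feature of each kind.*

1. *For $c=0$ and any prescribed alignment $\kappa$: $M_0<0$ if $0<\kappa<\gamma$; $M_0=0$ if $\kappa\in\{0,\gamma\}$; and $J(\theta^*)=J^*/\Delta>0$ if $\kappa>\gamma$.*
2. *$M_c<0$ for any $0<c<c_{\min}$, and $M_c=0$ for $c=c_{\min}$.*
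3. *For any $c\ge0$: $M_c>0$ and $J(\theta^*)\ge J^*/\sigma>0$, with $J(\theta^*)>J^*/\sigma$ if $c\ne c_\gamma$.*

*When $M_c=0$, there is no unique fixed point. When $M_c<0$, rewards are zero and $\theta^{(1)}\neq0$, Assumption 5.4 gives $|\theta^{(k)}|\to\infty$ almost surely, provided each $\bar\alpha_k$ avoids a finite set determined by the instance, $\alpha_k$ and $H_k$.*

*Proof.* See Appendix A.3. ∎

Tasks in CRL need not be long, and their boundaries may be hidden. The weight $c_\gamma$ gives guarantees in these settings too.

**Theorem 5.8 (Short tasks and arbitrary streams).** *Let $c=c_\gamma$, scale the features so that $|\phi(s)|,|z(s)|\le1$, and fix a constant transient step-size $0<\alpha\le\sigma^2/32$.*

1. *Let Assumptions 5.1–5.3 hold. Suppose that every task has the same length $H\ge1$ and starts from a fresh draw from $d_\tau$, and that $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Then $\theta^{(k)}$ converges almost surely to a deterministic point $\theta^{H,\alpha}$ that does not depend on the initialization. The mean squared error is $O(1/k)$ when $\beta_k=b/k$ with $b$ large enough. With $K_\gamma$ depending only on $\gamma$,*
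$$J(\theta^{H,\alpha})^2\le\frac{(J^*)^2}{1-\gamma^2}+K_\gamma R_{\max}^2\,\alpha .$$
2. *Run (1) from $w_0=0$ on any sequence of states and rewards, with any constant $0<\bar\alpha\le\sigma^4/32$. After step $t$, multiply $w$ by an arbitrary $\lambda_t\in[0,1]$. Then, for every $n$ and every $\theta^\circ$,*
$$\sum_{t<n}\Big[(\phi_t^\top(\theta_t-\theta^\circ))^2+\gamma^2(z_t^\top w_t)^2\Big]\le\frac{2|\theta_0-\theta^\circ|^2}{\bar\alpha}+\frac{36}{\sigma^4}\sum_{t<n}\rho_t^2,$$
*where $\rho_t=R_{t+1}+(\gamma\phi_{t+1}-\phi_t)^\top\theta^\circ$.*

*Proof.* For this weight, the two learners share a potential that does not depend on the task. Lemma A.7 bounds its change over one transition, and Appendix A.4 derives both parts from that bound. ∎

Part 2 allows any ratio of step-sizes and any pattern of resets and decay. Taking $\theta^\circ=0$ bounds the long-run average of the bracket by $36R_{\max}^2/(1-\gamma^2)^2$. This is the order of the square of the largest possible value.

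## 6 Discussion and Conclusion

With separate representations, the original permanent update is guaranteed to converge exactly when $\kappa>\gamma$. This is demanding when $\gamma$ is close to one, and it works against the aim of making the representations complementary. Adding $\delta_t/(1-\gamma^2)$ to the permanent error removes the restriction and recovers the approximation factor of ordinary TD learning.

Our thresholds are worst-case statements, so a particular instance below them may still be stable. The constants in the $O(1/k)$ rates depend on the instance. Like the theorem of [2], our results concern prediction with fixed linear features and a permanent update at every step. We do not treat control, learned features, or consolidation from a replay buffer.

## A Appendix

Jensen's inequality and stationarity give $\|Pf\|\le\|f\|$, also within each task [19]. Consequently every $A_\tau$ is positive definite. The letter $K$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on the instance and on $c$. We use the following classical result.

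**Theorem A.1 (Robbins and Siegmund [13]).** *Let $W_k,a_k,b_k,u_k$ be nonnegative and adapted to a filtration $\mathcal F_k$. Suppose that $\sum_k(a_k+b_k)<\infty$ almost surely and $\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1+a_k)W_k+b_k-u_k$. Then, almost surely, $W_k$ converges and $\sum_ku_k<\infty$.*

### A.1 The fixed point

**Lemma A.2.** *In cases (i) and (ii) of Theorem 5.5, $M_c$ is positive definite. For $c=c_\gamma$, we have $\|I-\sigma^2G_c\|\le\gamma$.*

*Proof.* **Decomposition.** Given $f$, put
$$y=Tf,\qquad x=f-y,\qquad u=\Pi f,\qquad e=f-u,\qquad g=u-y.$$
Then $x=g+e$, with $g\in\mathcal Z$ and $e\perp\mathcal Z$. The definition of $T$ gives $\Pi Lx=0$. Hence $\gamma Px=g+h$ for some $h\perp\mathcal Z$, and $Lx=e-h$. The inequality $\|Px\|\le\|x\|$ becomes
$$\sigma^2\|g\|^2+\|h\|^2\le\gamma^2\|e\|^2.\tag{3}$$

**Quadratic form.** We have $G_cf=u-g+c(e-h)$. Write $a=\|u\|^2$ and $b=\|e\|^2$. By (3) and the Cauchy–Schwarz inequality,
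$$\langle f,G_cf\rangle=a+cb-\langle u,g\rangle-c\langle e,h\rangle\ \ge\ a+cb-\sqrt{\gamma^2b\,(a/\sigma^2+c^2b)}.\tag{4}$$
The right side has the sign of the difference of squares
$$(a+cb)^2-\gamma^2b\,(a/\sigma^2+c^2b)=\boxed{(a-\sigma cb)^2+2(1+\sigma)(c-c_{\min})\,ab},\tag{5}$$
where we used $\gamma^2=(1-\sigma)(1+\sigma)$.

If $c>c_{\min}$, this is positive for every $f\ne0$. If $c=0$, it equals $a(a-\gamma^2(a+b))/\sigma^2$, which is positive for nonzero $f\in\mathcal U$ when $\kappa>\gamma$. Since $\theta^\top M_c\theta=\langle\Phi\theta,G_c\Phi\theta\rangle$, the first claim follows.

**Contraction.** For $c=c_\gamma$,
$$f-\sigma^2G_cf=x+y-\sigma^2y-Lx=\gamma(\gamma y+Px).$$
Since $\langle y,Lx\rangle=0$, we have $\gamma\langle y,Px\rangle=\langle y,x\rangle$. Therefore
$$\|\gamma y+Px\|^2\le\gamma^2\|y\|^2+2\langle y,x\rangle+\|x\|^2\le\|f\|^2.\qquad∎$$

**Lemma A.3.** *Part 3 of Theorem 5.5 holds.*

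*Proof.* **Reduction to an angle.** This step is the usual quasi-optimality argument for Galerkin approximations [9, 15]. Let $G_c^*$ be the adjoint of $G_c$. Suppose that $\angle(f_1,G_c^*f_1)\le\omega<\pi/2$ for all nonzero $f_1\in\mathcal U$. These angles are defined because $\langle f_1,G_cf_1\rangle>0$.

Write $f=\Phi\theta^*-v=f_1+f_2$, with $f_1\in\mathcal U$ and $f_2\perp\mathcal U$. Then $\|f_2\|=J^*$, and we may assume $f_1\neq0$. The equation $M_c\theta^*=m_c$ says that $G_cf\perp\mathcal U$, so $f\perp G_c^*f_1$. The triangle inequality for angles gives $\angle(f,f_1)\ge\pi/2-\omega$. This angle is also at most $\pi/2$, so
$$J^*=\|f\|\sin\angle(f,f_1)\ge J(\theta^*)\cos\omega .$$

**The case $c=c_\gamma$.** Lemma A.2 gives $\|f_1-\sigma^2G_c^*f_1\|\le\gamma\|f_1\|$. We may take $\omega=\arcsin\gamma$, whose cosine is $\sigma$.

**The case $c=0$.** The operator $N=\Pi-T$ vanishes on $\mathcal Z$ and has range in $\mathcal Z$. By (3), its norm is at most $\gamma/\sigma$. With $u=\Pi f_1$, it follows that $T^*f_1=u-N^*u$ and $N^*u\perp\mathcal Z$. Hence
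$$\angle(u,T^*f_1)\le\arctan(\gamma/\sigma)=\arcsin\gamma .$$
Also $\angle(f_1,u)\le\arccos\kappa$. We may take $\omega=\arccos\kappa+\arcsin\gamma$, whose cosine is $\Delta>0$. ∎

### A.2 Convergence

**Lemma A.4.** *If $M_c$ is positive definite, part 1 of Theorem 5.5 holds.*

*Proof.* Let $x_t=|\theta_t-\theta^*|$ and $y_t=\max_\tau|w_{\tau,t}-w^*_\tau(\theta_t)|$. The maps $w^*_\tau(\cdot)$ are affine, and $M_c$ and the $A_\tau$ are positive definite. By (2), there are $a,K>0$ such that, for large $t$,
$$x_{t+1}\le(1-a\bar\alpha_t)x_t+K\bar\alpha_ty_t,\qquad y_{t+1}\le(1-a\alpha_t)y_t+K\bar\alpha_t(x_t+y_t).$$
Put $N_t=\max(x_t,2Ky_t/a)$. Once $\bar\alpha_t/\alpha_t$ is small enough, these inequalities give $N_{t+1}\le(1-a\bar\alpha_t/2)N_t$. Hence $N_t\to0$. ∎

For a random vector $Y$, write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

**Lemma A.5 (One task).** *Run (1) for $H$ steps in task $\tau$, from fixed weights $(\theta_0,0)$ and any state. Let $\beta=H\bar\alpha$ and $\epsilon=\alpha+1/(\alpha H)+\beta$. There are constants $a,K,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$,*
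$$\theta_H=\theta_0+\beta\big(\Phi^\top D_\tau G_{c,\tau}(v_\tau-\Phi\theta_0)+\xi\big),\qquad\|\xi\|_2\le K\epsilon(1+|\theta_0|),$$
$$\|w_H-w^*_\tau(\theta_0)\|_2\le K\big(e^{-a\alpha H}+\sqrt\alpha+\beta\big)(1+|\theta_0|).$$

*Proof.* We omit $\tau$ and take $\epsilon_0\le1$, so that $\bar\alpha\le1/H\le\alpha$. Let $x_t=(\theta_t,w_t)$ and $Q=1+\max_{t\le H}\|x_t\|_2$, which is finite.

**Noise decomposition.** We use the Poisson equation method [3]. Let
$$X_t=(X_t^\theta,X_t^w)=\big((z_t^\top w_t+c\delta_t)\phi_t,\ \delta_tz_t\big).$$
Then $|X_t|\le K(1+|x_t|)$, so $\|\theta_t-\theta_0\|_2\le K\beta Q$.

Given the history up to $S_t$, the mean of $X_t$ is $X(S_t,x_t)$, where each $X(s,\cdot)$ is affine. Its stationary average is the map $\bar X$ in (2). By geometric mixing, the series
$$\hat X(s,x)=\sum_{j\ge0}\big((P^jX)(s,x)-\bar X(x)\big)$$
converges, is affine in $x$, and satisfies $\hat X-P\hat X=X-\bar X$. Therefore
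$$X_t=\bar X(x_t)+\zeta_{t+1}+h_t-h_{t+1}+\chi_t,\tag{6}$$
where
$$
\begin{aligned}
h_t&=\hat X(S_t,x_t),\qquad \chi_t=\hat X(S_{t+1},x_{t+1})-\hat X(S_{t+1},x_t),\\
\zeta_{t+1}&=X_t-X(S_t,x_t)+\hat X(S_{t+1},x_t)-(P\hat X)(S_t,x_t).
\end{aligned}
$$
The $\zeta_t$ are martingale differences. We have $\|\zeta_t\|_2,\|h_t\|_2\le KQ$ and $\|\chi_t\|_2\le K\alpha Q$.

**Transient weights.** Let $y_t=w_t-w^*(\theta_0)+\alpha h_t^w$. By (2) and (6),
$$y_{t+1}=(I-\alpha A)y_t+\alpha\zeta^w_{t+1}+\alpha\chi'_t,\qquad\|\chi'_t\|_2\le K(\alpha+\beta)Q.$$
For small $\alpha$, the norm of $I-\alpha A$ is at most $1-a\alpha$. Unrolling the recursion and using the orthogonality of martingale differences gives
$$\|w_t-w^*(\theta_0)\|_2\le Ke^{-a\alpha t}(1+|\theta_0|)+K(\sqrt\alpha+\beta)Q .$$
Thus $Q\le K(1+|\theta_0|)+K(\sqrt\alpha+\beta)Q$. For small $\epsilon_0$, this yields $Q\le K(1+|\theta_0|)$ and the second claim.

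**Permanent weights.** Averaging (6), and using $H^{-1/2}\le\alpha+1/(\alpha H)$, gives
$$\Big\|\frac1H\sum_{t<H}\big(X_t-\bar X(x_t)\big)\Big\|_2\le K(H^{-1/2}+\alpha)Q\le K\epsilon Q .$$
By (2), the combination $\bar X^\theta+CA^{-1}\bar X^w=\Phi^\top DG_c(v-\Phi\theta)$ does not involve $w$. The same combination of the sampled directions has average
$$\frac1H\sum_{t<H}\big(X_t^\theta+CA^{-1}X_t^w\big)=\frac{\theta_H-\theta_0}{\beta}+\frac{CA^{-1}w_H}{\alpha H}.$$
The last term has $L^2$ norm at most $K\epsilon Q$. Replacing each $\theta_t$ by $\theta_0$ in the mean directions costs at most $K\beta Q$. This proves the first claim. ∎

**Lemma A.6 (Many tasks).** *Let $x_{k+1}=x_k+\beta_kY_k$ be square integrable and adapted to $\mathcal F_k$, with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Suppose that $x^\top Mx\ge\mu|x|^2$ for all $x$, where $\mu>0$. Suppose also that, for large $k$,*
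$$\big|\mathbb E[Y_k\mid\mathcal F_k]+Mx_k\big|\le K\epsilon_k(1+|x_k|),\qquad\mathbb E[|Y_k|^2\mid\mathcal F_k]\le K(1+|x_k|)^2,$$
*with deterministic $\epsilon_k\to0$. Then $x_k\to0$ almost surely and in mean square. If $\beta_k=b/k$, $b\mu>1$ and $\epsilon_k^2=O(1/k)$, then $\mathbb E|x_k|^2=O(1/k)$.*

*Proof.* **Mean square.** Expanding the square and applying Young's inequality gives, for large $k$,
$$\mathbb E|x_{k+1}|^2\le(1-\mu\beta_k)\,\mathbb E|x_k|^2+K\beta_k(\epsilon_k^2+\beta_k).$$
This implies $\mathbb E|x_k|^2\to0$, and the stated rate follows by induction.

**Almost sure convergence.** Fix $\varrho\in(0,1]$ and let $W(x)=(|x|-\varrho)_+^2$. This is the squared distance to a ball, so $W(x+y)\le W(x)+\nabla W(x)^\top y+|y|^2$. Once $K\epsilon_k(1+1/\varrho)\le\mu/2$,
$$\nabla W(x_k)^\top\mathbb E[Y_k\mid\mathcal F_k]\le2(|x_k|-\varrho)_+\big(-\mu|x_k|+K\epsilon_k(1+|x_k|)\big)\le-\mu W(x_k).$$
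Hence
$$\mathbb E[W(x_{k+1})\mid\mathcal F_k]\le(1+K\beta_k^2)W(x_k)+K\beta_k^2-\mu\beta_kW(x_k).$$
Theorem A.1 and $\sum\beta_k=\infty$ give $W(x_k)\to0$ almost surely. Now take $\varrho=1,1/2,1/3,\dots$ ∎

*Proof of Theorem 5.5, part 2.* Let $\mathcal F_k$ be the history before $\tau_k$ is drawn, and let $x_k=\theta^{(k)}-\theta^*$. Each $x_k$ is a bounded random vector. Apply Lemma A.5 conditionally on $\mathcal F_k$, the task and its first state, and then average over the last two. This verifies the hypotheses of Lemma A.6, with
$$M=M_c,\qquad\epsilon_k=\alpha_k+1/(\alpha_kH_k)+\beta_k.$$
The stated schedule has $\epsilon_k^2=O(1/k)$. The claim about $w^{(k)}$ follows from the second bound in Lemma A.5 and the mean square convergence of $\theta^{(k)}$. ∎

### A.3 Proof of Theorem 5.7

**A family attaining equality in (3).** Take real numbers $g_0\ne0$ and $h_0$ with $\sigma^2g_0^2+h_0^2=\gamma^2$. The vectors $x=(g_0,1)$ and $x'=(g_0,h_0)/\gamma$ in $\mathbb R^2$ have the same length $\ell$. They are linearly independent because $g_0(1-h_0)\neq0$. Let $\varrho\in(-1,1)$ be the cosine of the angle between them.

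Consider the chain on $\{\pm1\}^2$ that moves from $(i,j)$ to $(j,j')$ with probability $(1+\varrho jj')/2$. It is irreducible and aperiodic, with stationary distribution $(1+\varrho ij)/4$. The functions $e_1(i,j)=i$ and $e_2(i,j)=j$ have unit norm and inner product $\varrho$, and $Pe_1=e_2$.

We can therefore identify $\mathbb R^2$ isometrically with their span so that $x=\ell e_1$ and $x'=\ell e_2$. Then $Px=x'$ and $Lx=(0,1-h_0)$. Let the transient feature be $z=(1,0)$. Since $Lx\perp z$, we have $Tx=0$, while $Tz=z$. So $G_c$ preserves this plane and acts on it as
$$\boxed{G_c=\begin{pmatrix}1&-g_0\\0&c(1-h_0)\end{pmatrix}.}$$
Let the permanent feature be a unit vector $\phi=(\kappa,\kappa')$ with $\kappa\ge0$. Its alignment is $\kappa$, and
$$M_c=\kappa^2+c\kappa'^2-\kappa'(g_0\kappa+ch_0\kappa').$$

If $M_c>0$, let $\psi=G_c^\top\phi$. Choose a nonzero $v\perp\psi$ in the plane, and use the rewards $r=Lv$. Then $m_c=0$ and $\theta^*=0$, so
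$$J(\theta^*)=\|v\|,\qquad J^*=\|v\|\cos\angle(\phi,\psi)=\|v\|\,M_c/|\psi|.\tag{7}$$

**Part 1.** Take $g_0=\gamma/\sigma$, $h_0=0$ and $\kappa'=\sqrt{1-\kappa^2}$. Then $M_0=\kappa\Delta/\sigma$, which has the stated signs. For $\kappa>\gamma$, we have $|\psi|=\kappa/\sigma$, and (7) gives $J^*=\Delta J(\theta^*)$.

**Part 2.** Choose $\kappa,\kappa'>0$ with $\kappa^2=\sigma c\kappa'^2$. Let $(\sigma g_0,h_0)$ be the vector of length $\gamma$ in the direction $(\kappa/\sigma,c\kappa')$. Then $M_c$ equals the right side of (4), with $a=\kappa^2$ and $b=\kappa'^2$. By (5), it has the sign of $c-c_{\min}$.

**Part 3.** Take $g_0=\gamma/\sigma$, $h_0=0$ and $\phi=(\cos\omega,\sin\omega)$. For $\omega$ near zero, $M_c>0$ and
$$\angle(\phi,\psi)=\omega+\arctan(\gamma/\sigma-c\tan\omega).$$
At $\omega=0$, this equals $\arcsin\gamma$ and has derivative $1-c\sigma^2$. By (7), $\omega=0$ gives the ratio $J(\theta^*)/J^*=1/\sigma$. If $c\ne c_\gamma$, a small $\omega$ of the appropriate sign gives a larger ratio.

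**Divergence.** With zero rewards, linearity gives $\theta^{(k+1)}=(1+B_k)\theta^{(k)}$. Here $1+B_k$ is the result of running the $k$-th trajectory from $\theta=1$. For each of the finitely many possible trajectories, it is a polynomial in $\bar\alpha_k$ that equals $1$ at zero. We exclude the roots of these polynomials, so that $\theta^{(k)}$ never vanishes.

Suppose $M_c<0$. For large $k$, Lemma A.5 gives $B_k=\beta_k(|M_c|+\xi_k)$ with $\mathbb E[\xi_k^2\mid\mathcal F_k]\le K\epsilon_k^2$. Hence $\sum B_k^2<\infty$ almost surely. The martingale $\sum\beta_k(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k])$ is bounded in $L^2$ and so converges almost surely, while $\mathbb E[\xi_k\mid\mathcal F_k]\to0$. It follows that $\sum B_k=+\infty$. Since $\log(1+B)\ge B-B^2$ for $|B|\le1/2$, we obtain $|\theta^{(k)}|\to\infty$ almost surely. ∎

### A.4 Proof of Theorem 5.8

Let $c=c_\gamma$ and $\eta=\bar\alpha/\sigma^2$. Fix $\theta^\circ$ and put
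$$p_t=\phi_t^\top(\theta_t-\theta^\circ),\qquad q_t=z_t^\top w_t,\qquad V_t=p_t+q_t,\qquad U_t=p_t^2+\gamma^2q_t^2 .$$
The permanent update is $\theta_{t+1}=\theta_t+\eta\bar\delta_t\phi_t$, where $\bar\delta_t=\delta_t+\sigma^2q_t$. Define
$$\mathcal E_t=\frac{|\theta_t-\theta^\circ|^2}{\eta}+\frac{\gamma^2|w_t|^2}{\alpha},\qquad F_t=\mathcal E_t-\gamma^2V_t^2-\tfrac5{16}\sigma^2U_t .$$

**Lemma A.7 (Common potential).** *Suppose that $|\phi(s)|,|z(s)|\le1$ and $\alpha,\eta\le\varepsilon:=\sigma^2/32$. For any data and any decay factors $\lambda_t\in[0,1]$, we have $0\le F_t\le\mathcal E_t$ and*
$$F_{t+1}\le F_t-\tfrac12(\sigma^2U_t+\bar\delta_t^2)+18\rho_t^2/\sigma^2 .$$

*Proof.* The first claim follows from $\gamma^2V_t^2\le2U_t$ and $U_t\le\varepsilon\mathcal E_t$.

**An identity.** Drop the index $t$ and let $Y=\delta+V$. Then $\delta=Y-p-q$ and $\bar\delta=Y-p-\gamma^2q$. This gives
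$$\boxed{2p\bar\delta+2\gamma^2q\delta=Y^2-\gamma^2V^2-\bar\delta^2-\sigma^2U,}\tag{8}$$
since both sides equal $2Y(p+\gamma^2q)-2(p^2+2\gamma^2pq+\gamma^2q^2)$.

**The learning step.** A tilde denotes a quantity at time $t+1$ before the decay is applied. Put $W=\bar\delta^2+\sigma^2U$. Since $\gamma|\delta|\le|\bar\delta|+\sigma^2\gamma|q|$, we have $\bar\delta^2+\gamma^2\delta^2\le3W$. Expanding the squares in $\tilde{\mathcal E}$ and using (8),
$$\tilde{\mathcal E}-\mathcal E\le Y^2-\gamma^2V^2-W+3\varepsilon W.$$
Next, $Y=\rho+\gamma\phi_{t+1}^\top(\theta_t-\theta^\circ)+\gamma z_{t+1}^\top w_t$. Therefore
$$|Y-\rho-\gamma\tilde V|\le\gamma\varepsilon(|\bar\delta|+|\delta|)\le\varepsilon\sqrt{5W}.$$
With $a=1+\sigma^2/8$, Young's inequality gives
$$Y^2\le a\gamma^2\tilde V^2+(9/\sigma^2)(2\rho^2+10\varepsilon^2W).$$
Since $3\varepsilon+90\varepsilon^2/\sigma^2\le3/16$, we conclude that
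$$\tilde{\mathcal E}-a\gamma^2\tilde V^2\le\mathcal E-\gamma^2V^2-\tfrac{13}{16}W+\frac{18\rho^2}{\sigma^2}\le F_t-\tfrac12W+\frac{18\rho^2}{\sigma^2}.\tag{9}$$

**The decay step.** We have $|\tilde q|\le|\tilde w|$ and $1-\lambda\le1-\lambda^2$. So replacing $\tilde w$ by $\lambda\tilde w$ increases the left side of (9) by at most
$$\gamma^2(1-\lambda^2)\big(2a|p_{t+1}\tilde q|+a\tilde q^2-\tilde q^2/\alpha\big)\le\frac{a^2\alpha}{1-a\alpha}\,p_{t+1}^2\le\frac{\sigma^2}{16}U_{t+1}.$$
Also $(a-1)\gamma^2V_{t+1}^2\le\sigma^2U_{t+1}/4$. Together these bounds give $F_{t+1}\le\tilde{\mathcal E}-a\gamma^2\tilde V^2$, and (9) completes the proof. ∎

*Proof of part 2.* Sum Lemma A.7 over $t<n$. Then use $F_n\ge0$ and $F_0\le\mathcal E_0=\sigma^2|\theta_0-\theta^\circ|^2/\bar\alpha$. ∎

*Proof of part 1.* **The frozen run.** Run one task from $(\theta,0)$ with the permanent weights held fixed. Each $\bar\delta_t$ is affine in $\theta$, so
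$$\frac1{\sigma^2H}\sum_{t<H}\bar\delta_t\phi_t=\hat m-\hat M\theta .$$
The pair $(\hat M,\hat m)$ is a bounded function of the trajectory, and these pairs are i.i.d. across tasks. Let $(M,m)$ be their mean.

In the actual run, $\theta_H$ is polynomial in $\bar\alpha$ and affine in $\theta$. Hence, for $\beta=H\bar\alpha\le1$,
$$\big|\theta_H-\theta-\beta(\hat m-\hat M\theta)\big|\le K\beta^2(1+|\theta|),\tag{10}$$
where $K$ may now depend on $H$ and $\alpha$.

**Stability.** Sum Lemma A.7 over the task, with $\theta^\circ=0$ and a reset after the last step. Let $\bar\alpha\to0$ along a fixed trajectory. By (10), the quantities of the frozen run satisfy
$$2\sigma^2H\,\theta^\top(\hat m-\hat M\theta)-\big(\gamma^2+\tfrac5{16}\sigma^2\big)(p_H^2-p_0^2)\le-\frac12\sum_{t<H}(\sigma^2U_t+\bar\delta_t^2)+\frac{18HR_{\max}^2}{\sigma^2}.$$
Stationarity gives $\mathbb Ep_t^2=\|\Phi\theta\|^2$ for every $t$. Taking expectations,
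$$\sigma^2\|\Phi\theta\|^2\le\frac1H\sum_{t<H}\mathbb E[\sigma^2U_t+\bar\delta_t^2]\le4\sigma^2\,\theta^\top(M\theta-m)+\frac{36R_{\max}^2}{\sigma^2}.\tag{11}$$
Scaling $\theta$ to infinity shows that $\theta^\top M\theta\ge\|\Phi\theta\|^2/4$. Set $\theta^{H,\alpha}=M^{-1}m$. By (10), Lemma A.6 applies with $\epsilon_k=\beta_k$. This proves the convergence and the rate.

**Quality of the limit.** Consider the frozen run at $\theta=\theta^{H,\alpha}$, and let $w_H$ now denote the weights before the reset. Put $f=\Phi\theta-v$, and define
$$f_t=f(\tau,S_t),\qquad e_t=f_t+q_t,\qquad e'_t=f_{t+1}+z_{t+1}^\top w_t,\qquad g_t=e'_t-\gamma q_t .$$
By (11) and $|v_\tau(s)|\le R_{\max}/(1-\gamma)$, the quantities $\|f\|^2$ and $H^{-1}\sum_{t<H}\mathbb E[e_t^2+\delta_t^2]$ are at most $K_\gamma R_{\max}^2$. Here and below, $K_\gamma$ depends only on $\gamma$.

The variable $\nu_t=R_{t+1}+\gamma v_\tau(S_{t+1})-v_\tau(S_t)$ has mean zero given the task and the history up to $S_t$. From $\delta_t=\nu_t+\gamma e'_t-e_t$, we obtain
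$$\bar\delta_t=\nu_t-f_t+\gamma g_t,\qquad g_t^2=f_t^2+e_t'^2-e_t^2-\sigma^2q_t^2-2q_t\delta_t+2q_t\nu_t .\tag{12}$$
We bound the second expression using three inequalities:
$$
\begin{aligned}
-2\sum_{t<H}q_t\delta_t&\le-|w_H|^2/\alpha+\alpha\sum_{t<H}\delta_t^2,\\
e_t'^2&\le(1+\alpha)e_{t+1}^2+2\alpha\delta_t^2,\\
(1+\alpha)e_H^2&\le(1+4\alpha)f_H^2+|w_H|^2/\alpha .
\end{aligned}
$$
The first comes from expanding $|w_{t+1}|^2$ and using $w_0=0$. The other two are Young's inequality, with $|e_t'-e_{t+1}|\le\alpha|\delta_t|$, $|q_H|\le|w_H|$ and $\alpha\le1/4$. Since $e_0=f_0$ and $\mathbb Ef_t^2=\|f\|^2$, summing gives
$$\frac1H\sum_{t<H}\mathbb Eg_t^2\le\Big(1+\frac{4\alpha}H\Big)\|f\|^2+\frac\alpha H\sum_{t<H}\mathbb E[e_t^2+3\delta_t^2]\le\|f\|^2+K_\gamma R_{\max}^2\alpha .$$

Let $\bar f$ be the orthogonal projection of $f$ onto $\mathcal U$. The equation $M\theta=m$ implies $\sum_{t<H}\mathbb E[\bar\delta_t\bar f(S_t)]=0$. By the first identity in (12),
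$$\|\bar f\|^2=\frac\gamma H\sum_{t<H}\mathbb E[g_t\bar f(S_t)].$$
The Cauchy–Schwarz inequality then gives $\|\bar f\|^2\le\gamma^2(\|f\|^2+K_\gamma R_{\max}^2\alpha)$. Finally, $\|f\|^2=(J^*)^2+\|\bar f\|^2$. Rearranging and enlarging $K_\gamma$,
$$\boxed{J(\theta^{H,\alpha})^2\le\frac{(J^*)^2}{1-\gamma^2}+K_\gamma R_{\max}^2\,\alpha .}\qquad∎$$
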